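# SHARP ERGODICITY GUARANTEES FOR LEARNED MULTIMODAL SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural proposals let Markov chain Monte Carlo (MCMC) jump between distant modes. A recent method trains them under three constraints: a coverage divergence of at most $\kappa$, a Fisher divergence of at most $\epsilon$, and an acceptance rate of at least $\delta$. Its convergence guarantee needs $\delta>1/2$, $\kappa<1/2$, local log-concavity and an accurate reference distribution. In this work, we determine exactly which thresholds guarantee uniform ergodicity. For every smooth positive target, all feasible kernels are uniformly ergodic, whatever the reference, if and only if $\delta>\min\{1-e^{-\kappa},\epsilon/\Lambda\}$, where $\Lambda$ depends only on the tails of the target. For mixtures of strongly log-concave densities $\Lambda=\infty$, so all thresholds are admissible, and we give an explicit rate that involves neither the dimension nor the distance between modes. For every Gaussian mixture, we show that the worst feasible mixing time is doubly exponential in $1/\delta$ and find the leading constant. For accurate proposals, we obtain a rate that tends to $1-\delta$.

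## 1 INTRODUCTION

MCMC methods draw samples from a density known up to normalization. Local proposals rarely cross the regions of low probability between modes, which has motivated proposals parametrized by neural networks. If the network is an involution, a Metropolis–Hastings test makes the target invariant (Neklyudov et al., 2020). Invariance, however, says nothing about how long the chain takes to reach the target.

The paper *Learning to Sample from Multimodal Distributions* (Anonymous, 2027) addresses this with Constrained Involutive MCMC (CI-MCMC), which constrains the coverage, shape and acceptance rate of the proposal. Its main theorem gives uniform ergodicity when a sum of five error terms is below one. This asks that a single step already be within total variation $1/2$ of the target. The method is meant to operate well outside that regime: its authors recommend a large coverage threshold, and they train with $\delta=0.25$ in their trajectory experiment. Whether the constraints guarantee anything there was left open.

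This work replaces the smallness condition by one that is necessary and sufficient (Theorem 1). It requires neither log-concavity nor accuracy of the reference. The reason is that the coverage and Fisher constraints limit how much proposal mass can be placed on sets of negligible target probability, and the acceptance rate must exceed this amount. We then quantify convergence at both ends of the admissible range: for arbitrary thresholds on mixture targets, with a matching lower bound (Theorem 2), and for accurate proposals at any acceptance rate (Theorem 3).

## 2 Background

The target $p\in C^2(\mathbb R^d)$ is a positive probability density. We use the same letter for a density and its measure. The norm $\|\cdot\|$ is that of $L^2(p)$, $B_R$ is the open ball of radius $R$ about the origin, and $\bar\Phi$ is the standard normal tail function.

### 2.1 Uniform Ergodicity

For a Markov kernel $P$ that leaves $p$ invariant, let

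$$\Delta_n:=\sup_{x\in\mathbb R^d}\|P^n(x,\cdot)-p\|_{\rm TV},\qquad \|\mu-\nu\|_{\rm TV}:=\sup_A|\mu(A)-\nu(A)|.$$

The kernel is *uniformly ergodic* if $\Delta_n\to0$ geometrically. Its *mixing time* is $\min\{n:\Delta_n\le1/4\}$.

### 2.2 Involutive Kernels

An *involutive kernel* draws an auxiliary variable $v$ from a positive density $p_v(v|x)$ and applies a $C^1$ involution $(x',v')=f(x,v)$. It moves to $x'$ with probability

$$\alpha(x,v)=\min\Big\{1,\frac{p(x')p_v(v'|x')}{p(x)p_v(v|x)}\,|\det Df(x,v)|\Big\}>0,$$

and it leaves $p$ invariant (Neklyudov et al., 2020). Suppose that $x'$ has a positive density $q(\cdot|x)$, and put $h(x,y):=q(y|x)/p(y)$. Since $0<\alpha\le1$, the accepted part of the proposal is dominated by $q(\cdot|x)$ and has the same null sets. Hence

$$P(x,dy)=k(x,y)\,p(dy)+r(x)\,\mathbb 1\{x\in dy\},\qquad 0<k\le h, \tag{1}$$

with $k$ jointly measurable. Here $1-r(x)=\mathbb E_v[\alpha(x,v)]$ is the acceptance rate at $x$.

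We call $P$ a *Hastings kernel* if

$$k(x,y)=\min\{h(x,y),h(y,x)\}. \tag{2}$$

Such kernels are reversible. The CI-MCMC architecture always produces a Hastings kernel, and every Hastings kernel is involutive (Appendix A).

### 2.3 The CI-MCMC Guarantee

Fix a reference density $\hat p$ and thresholds $\kappa,\epsilon\in(0,\infty)$ and $\delta\in(0,1]$. The three constraints are

$$\mathrm{KL}(\hat p\,\|\,q(\cdot|x))\le\kappa,\qquad \mathrm F(q(\cdot|x)\,\|\,p)\le\epsilon,\qquad 1-r(x)\ge\delta, \tag{3}$$

where $\mathrm F(q\|p)=\int|\nabla\log(q/p)|^2\,dq$ is the Fisher divergence. We call an involutive kernel *feasible* if it satisfies the following two assumptions of Anonymous (2027), whose labels we keep.

- **A1 (Regularity)** Each $q(\cdot|x)$ is positive and $C^1$.
- **A4 (Constraints)** The inequalities (3) hold at every $x\in\mathbb R^d$.

That paper also assumes that $p$ is $m$-strongly log-concave on disjoint open convex cells carrying mass $1-\eta$ (A2), and that the masses which $\hat p$ and $p$ give to the cells and their complement differ by at most $\tau$ in $\ell^1$ (A3). Its Theorem 1 states that

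$$\Delta_n\le\tfrac12\rho^n\quad\text{if}\quad\rho:=2(1-\delta)+\sigma<1,\qquad \sigma:=\sqrt{2\kappa}+\tau+\sqrt{\epsilon/m}+2\eta. \tag{4}$$

## 3 Which Constraints Ensure Ergodicity

In this section, we identify what each constraint contributes and combine the three into an exact threshold. Let $\mathcal Q$ be the set of positive $C^1$ densities $q$ with $\mathrm{KL}(\hat p\|q)\le\kappa$ and $\mathrm F(q\|p)\le\epsilon$. The central quantity is

$$S(a):=\sup\{q(A):\ q\in\mathcal Q,\ p(A)\le a\}.$$

Its limit $S(0+)$ is the mass that a proposal can place on sets of vanishing target probability.

### 3.1 The Fisher constraint limits escape into the tails

A bound on the Fisher divergence rules out narrow spikes in a bounded region. It still allows mass to move to infinity, at a cost per unit mass of

$$\Lambda:=\lim_{R\to\infty}\Lambda_R\in[0,\infty],\qquad \Lambda_R:=\inf\big\{4\|\nabla\varphi\|^2:\ \varphi\in C_c^1(\{|y|>R\}),\ \|\varphi\|=1\big\}. \tag{5}$$

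The limit exists because $\Lambda_R$ is nondecreasing. We will show that $S(0+)\le\epsilon/\Lambda$, with the conventions $\epsilon/\infty=0$ and $\epsilon/0=\infty$. Up to the factor 4, (5) is the formula of Persson (1960) for the bottom of the essential spectrum of the Langevin generator. Our proofs use only the definition.

### 3.2 The coverage constraint keeps mass in the bulk

Withdrawing a fraction $s$ of the proposal from the region where $\hat p$ lives costs at least $-\log(1-s)$ in divergence. This gives $S(0+)\le1-e^{-\kappa}$, however inaccurate $\hat p$ is.

Coverage also bounds the proposal from below on most of the space, and here the reference does matter. For a positive reference, such as the Laplace mixture used in CI-MCMC, define

$$L(a):=\min\Big\{L\ge1:\ p\{p>L\hat p\}\le\frac a{16}\Big\},\qquad t(a):=\frac1{L(a)}\exp\Big(-1-\frac{16\kappa L(a)}a\Big). \tag{6}$$

The number $L(a)$ is finite for every $a>0$, and it equals one if $\hat p=p$.

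### 3.3 The acceptance constraint forces a return

If $S(a)<\delta$, the accepted moves from a state cannot all land in a set of target probability $a$. The chain therefore enters the complement of any such set in one step, with probability at least $\delta-S(a)$. We choose this complement so that two chains inside it can be coupled.

### 3.4 The Exact Threshold

**Theorem 1.** *Let $p\in C^2(\mathbb R^d)$ be any positive density, and set*

$$\delta_\star:=\min\{1-e^{-\kappa},\ \epsilon/\Lambda\}. \tag{7}$$

*(a) If $\delta>\delta_\star$, then for every reference, every feasible involutive kernel is uniformly ergodic.*

*(b) In that case $S(a)<\delta$ for all small $a>0$. If $\hat p>0$, then for each such $a$, every feasible Hastings kernel satisfies*

$$\Delta_n\le\Big(1-\tfrac12\big(\delta-S(a)\big)\,t(a)\Big)^{\lfloor n/2\rfloor}.$$

*(c) If $\delta\le\delta_\star$, then even for the perfect reference $\hat p=p$ there is a feasible Hastings kernel with $\Delta_n=1$ for all $n$.*

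The proof is in Appendix B. The condition $\rho<1$ in (4) forces $\delta>1/2$ and $\kappa<1/2$, so that $\delta_\star\le1-e^{-1/2}<0.4<\delta$. Part (a) thus covers every case of the earlier theorem, without A2 or A3. Part (c) shows that the region cannot be enlarged for any target, even by its boundary.

Theorem 1 concerns everything that the constraints allow. The particular network of Anonymous (2027) also clips its scale and shift outputs, which prevents mass from escaping. For it, the same argument leaves only one condition.

**Corollary 1.** *A kernel with the clipped architecture of Appendix A is uniformly ergodic if and only if $\inf_x\mathbb E_v[\alpha(x,v)]>0$.*

## 4 Convergence Rates

**Arbitrary thresholds.** We obtain a fully explicit rate for the following targets.

- **M (Mixture target)** $p=\sum_jw_jp_j$ is a finite mixture of positive $C^2$ densities with $-\nabla^2\log p_j\succeq mI$ on $\mathbb R^d$ and $w_j\ge w$, for some $m,w>0$.

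**Theorem 2.** *(a) Under Assumption M, $\Lambda=\infty$ and $\delta_\star=0$. Let $\hat p>0$, fix any $\beta\in(0,1)$, and set*

$$z=\sqrt{\frac\epsilon{m\delta}},\qquad\gamma=\frac{\beta^2\delta}4,\qquad a=\gamma w\,\bar\Phi\Big(\frac z{2(1-\beta)}\Big),\qquad N=3+\Big\lceil\frac2{\gamma^2}\log\frac{16}{\delta w\bar\Phi(\sqrt8\,z)}\Big\rceil.$$

*Then every feasible Hastings kernel satisfies*

$$\Delta_n\le\Big(1-\frac{\delta\,t(a)^2}{16}\Big)^{\lfloor n/N\rfloor}. \tag{8}$$

*(b) Let $p$ be any finite Gaussian mixture, let $1/m$ be the largest eigenvalue among its component covariances, and let $\hat p=p$. Fix $\kappa,\epsilon>0$. The supremum $T(\delta)$ of the mixing times of feasible Hastings kernels satisfies*

$$\lim_{\delta\downarrow0}\ \delta\,\log\log T(\delta)=\frac\epsilon{8m}. \tag{9}$$

The proof is in Appendix C. The bound (8) depends on the target and the reference only through $m$, $w$ and $L(a)$. It is very slow for loose thresholds, and (9) shows that the constraints alone cannot give more on this scale. The leading constant does not depend on $\kappa$, so tightening coverage to any fixed level does not reduce it.

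**Accurate proposals.** When the proposal error is small compared with $\delta$, the mixing time is $O(1/\delta)$.

**Theorem 3.** *Let a Hastings kernel satisfy $1-r(x)\ge\delta$ and $\int|q(y|x)-p(y)|\,dy\le\sigma$ for all $x$, where $0<3\sigma<\delta$. Then $\Delta_n\le\lambda^n$, where*

$$\lambda=\frac{1-\delta+\sigma+\sqrt{(1-\delta+\sigma)^2+8\sigma}}2\ \le\ 1-\frac{\delta-3\sigma}{1+\sqrt{2\sigma}}. \tag{10}$$

The proof is in Appendix D. Under A1–A4, the $L^1$ hypothesis holds with the $\sigma$ of (4), by Lemma 5 of Anonymous (2027). As $\sigma\to0$, we have $\lambda\to1-\delta$, whereas $\rho\to2(1-\delta)$. No rate below $1-\delta$ is possible if the acceptance constraint is active at some state, because $\Delta_n\ge r(x)^n$.

For example, $\delta=0.25$ and $\sigma=0.02$ give $\lambda<0.82$ and $\rho=1.52$. In general $\lambda<\rho$ exactly when $(1-\delta)\rho>2\sigma$. Otherwise the rate in (4) should be kept.

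## 5 Related Work

**Classical samplers.** An independence sampler is uniformly ergodic exactly when its importance weight is essentially bounded (Mengersen & Tweedie, 1996). For general proposals, Roberts & Tweedie (1996) showed that geometric ergodicity requires a rejection probability bounded away from one. The necessity in Corollary 1 is an instance of their observation. Atchadé & Perron (2007) proved a converse under a compactness assumption, and Wu (2004) related essential spectral radii to measures of non-compactness similar to $S(0+)$. The passage from $S(0+)<\delta$ to uniform ergodicity is a form of Doeblin's condition (Meyn & Tweedie, 1993, Ch. 16; see also Brown & Khare, 2026). Our contributions are the threshold (7), its optimality for every target, and the rates.

**Learned samplers.** The closest result is (4), from which we take the setting and the constraints. Hu (2026) certifies flow-based independence samplers through the oscillation of the log-weight. Daeijavad & Asoodeh (2026) treat independence samplers with unbounded weights from warm starts. Kim & Rao (2026) transfer spectral gaps and minorization from reversible proposals under boundedness conditions on the Metropolis correction. We allow state-dependent proposals and arbitrary starts, and we assume no pointwise bound on $q/p$ or $p/q$.

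**Functional inequalities.** The link between an empty essential spectrum and uniform integrability is due to Wang (2000). For mixtures we use Gaussian isoperimetry (Bakry & Ledoux, 1996), the derivation of capacity bounds from isoperimetry (Maz'ya, 2011), and Cheeger's argument for killed chains (Lawler & Sokal, 1988). Paying for the smallest weight in order to pass an inequality from components to a mixture is a known device, used for hypercontractivity in Koehler et al. (2024).

## 6 Examples

We evaluate the threshold on three classes of targets. With $V=-\log p$, Appendix A shows that

$$\liminf_{|y|\to\infty}\big(|\nabla V|^2-2\operatorname{tr}\nabla^2V\big)\ \le\ \Lambda\ \le\ \limsup_{|y|\to\infty}|\nabla V|^2. \tag{11}$$

### 6.1 Mixture Models

The Gaussian and anharmonic benchmarks of Anonymous (2027) satisfy Assumption M. Every feasible kernel for these targets is therefore uniformly ergodic, for all finite $\kappa,\epsilon$ and all $\delta>0$.

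### 6.2 Statistical Mechanics

In the lattice $\phi^4$ model, $V$ is a positive multiple of $\sum_iy_i^4$ plus a polynomial of degree two. Then $|\nabla V|^2$ grows like $|y|^6$, while $\operatorname{tr}\nabla^2V=O(|y|^2)$. Hence $\delta_\star=0$ at every temperature and external field.

### 6.3 Heavier Tails

Consider a finite mixture of densities proportional to $\exp(-b\sqrt{1+|y-\mu_j|^2})$. Each component has $\Lambda=b^2$ by (11). The lower bound passes to the mixture because $\|\nabla\varphi\|^2$ and $\|\varphi\|^2$ are linear in $p$. The upper bound follows from $|\nabla V|\le b$. Thus $\delta_\star=\min\{1-e^{-\kappa},\epsilon/b^2\}$, and either constraint can decide ergodicity.

For mixtures of Student densities, $\nabla V\to0$ at infinity. Then $\delta_\star=1-e^{-\kappa}$, however small $\epsilon$ is.

## 7 Conclusion

We characterized the thresholds for which the CI-MCMC constraints guarantee uniform ergodicity, gave rates throughout that region, and determined the worst-case mixing time for Gaussian mixtures on the doubly logarithmic scale. Like the earlier theorem, our results assume that the constraints hold at every state, while training imposes them at finitely many. Our lower bounds concern the class of feasible kernels. They do not assert that training finds a slow one.

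## A KERNEL AND TARGET DETAILS

**The CI-MCMC architecture.** The network of Anonymous (2027, App. A.1) consists of a diffeomorphism $g$, a positive scale vector $s(x)$ and a shift $b(x)$. With $T_x(v)=g^{-1}(s(x)\odot v+b(x))$, its involution is $x'=T_x(v)$, $v'=T_{x'}^{-1}(x)$.

In the coordinates $(x,y)=(x,T_x(v))$, this map is the swap $(x,y)\mapsto(y,x)$ and the joint density is $p(x)q(y|x)$. The acceptance ratio is unchanged by a change of coordinates, so it equals $h(y,x)/h(x,y)$. This proves (2). Conversely, any Hastings kernel is obtained from the swap with $p_v(v|x)=q(v|x)$.

We call the architecture *clipped* if $\log s$ and $b$ are bounded, as they are in that paper, and $p_v$ is a fixed positive density on $\mathbb R^d$.

**Fisher information.** For a positive function $h$, write $I(h):=\int|\nabla h|^2/h\,dp=4\|\nabla\sqrt h\|^2$. Then $\mathrm F(hp\|p)=I(h)$ when $hp$ is a density. By Cauchy–Schwarz,

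$$I\Big(\sum_iu_i^2\Big)\le4\sum_i\|\nabla u_i\|^2. \tag{12}$$

**Proof of (11).** For $\varphi\in C_c^1$ put $\xi=\varphi\sqrt p$, so that $\|\varphi\|^2=\int\xi^2dy$. Integration by parts gives

$$4\|\nabla\varphi\|^2=\int|2\nabla\xi+\xi\nabla V|^2dy=\int4|\nabla\xi|^2+\big(|\nabla V|^2-2\operatorname{tr}\nabla^2V\big)\xi^2\,dy.$$

The last expression gives the lower bound. For the upper bound, use the middle one with a normalized bump $\xi$ that is dilated until $\int|\nabla\xi|^2dy$ is small and then translated far from the origin. □

## B THE THRESHOLD IS NECESSARY AND SUFFICIENT

We use Dobrushin's standard bound: if $\|P^N(x,\cdot)-P^N(x',\cdot)\|_{\rm TV}\le1-c$ for all $x,x'$, then $\Delta_n\le(1-c)^{\lfloor n/N\rfloor}$. For $t>0$, define

$$G_t:=\big\{x:\ p\{y:k(x,y)<t\}\le1/4\big\}.$$

For any $x,x'\in G_t$,

$$p\{y:\ k(x,y)\ge t\text{ and }k(x',y)\ge t\}\ge1/2. \tag{13}$$

Since $k>0$, the sets $G_t$ increase to $\mathbb R^d$ as $t\downarrow0$.

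**Lemma 1 (Escaping mass).** *$S(0+)\le\delta_\star$.*

*Proof. Step 1: coverage.* Let $q\in\mathcal Q$ and $b=\hat p(A)$. Data processing for the partition $\{A,A^c\}$ gives

$$\kappa\ge b\log b+(1-b)\log(1-b)-(1-b)\log(1-q(A)).$$

As $\hat p\ll p$, we have $b\to0$ uniformly as $p(A)\to0$. Hence $S(0+)\le1-e^{-\kappa}$.

*Step 2: the Fisher constraint outside a ball.* Put $u=\sqrt{q/p}$, so that $\|u\|=1$ and $2\|\nabla u\|\le\sqrt\epsilon$. Take a $C^1$ function $\zeta$ with values in $[0,1]$ that vanishes near $\overline{B_R}$, equals one outside $B_{3R}$, and has $|\nabla\zeta|\le1/R$. Apply (5) to $\zeta u$, approximating it by cutoffs at infinity. This gives

$$\Lambda_R\,q(B_{3R}^c)\le\Lambda_R\|\zeta u\|^2\le4\|\nabla(\zeta u)\|^2\le(\sqrt\epsilon+2/R)^2.$$

*Step 3: the Fisher constraint inside the ball.* On $B_{3R}$, the density $p$ is bounded above and away from zero. The functions $u$ are therefore bounded in $H^1(B_{3R})$, uniformly over $\mathcal Q$. By the Sobolev embedding they are bounded in $L^\ell(B_{3R})$ for some $\ell>2$. Hölder's inequality gives $q(A\cap B_{3R})\le C\,p(A)^{1-2/\ell}$, with $C$ independent of $q$ and $A$.

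Thus $S(0+)\le(\sqrt\epsilon+2/R)^2/\Lambda_R$ whenever $\Lambda_R>0$. Let $R\to\infty$. □

**Lemma 2 (Two steps).** *Suppose that a kernel of the form (1) has $1-r(x)\ge\delta$ and $q(G_t^c|x)\le\delta-c$ for all $x$, where $c>0$. Then $\Delta_n\le(1-ct/2)^{\lfloor n/2\rfloor}$.*

*Proof.* Since $k\le h$, we have $P(x,G_t)\ge\delta-q(G_t^c|x)\ge c$. Two chains can thus be coupled so that both lie in $G_t$ after one step with probability at least $c$. By (13), their next transitions then share mass at least $t/2$. Apply Dobrushin's bound with $N=2$. □

**Lemma 3 (Size of the coupling set).** *If $\hat p>0$, every feasible Hastings kernel has $p(G_{t(a)}^c)\le a$.*

*Proof.* Write $L=L(a)$, $t=t(a)$ and $\psi(s)=s-1-\log s\ge0$. For each $x$,

$$\int\psi\big(q(\cdot|x)/\hat p\big)\,d\hat p=\mathrm{KL}(\hat p\|q(\cdot|x))\le\kappa.$$

The function $\psi$ decreases on $(0,1]$, and $\psi(Lt)\ge16\kappa L/a$. Where $p\le L\hat p$ and $h(x,\cdot)<t$, we have $q(\cdot|x)/\hat p<Lt<1$. Markov's inequality therefore gives

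$$p\{h(x,\cdot)<t\}\le\frac a{16}+\frac{L\kappa}{\psi(Lt)}\le\frac a8.$$

By (2), $(p\otimes p)\{k<t\}\le a/4$. A second use of Markov's inequality gives $p(G_t^c)\le a$. □

*Proof of Theorem 1(a) and (b).* By Lemma 1, $S(a)<\delta$ for all small $a$. Fix such an $a$ and choose $t$ with $p(G_t^c)\le a$. Lemma 2 applies with $c=\delta-S(a)$, which proves (a). For (b), Lemma 3 allows the choice $t=t(a)$. □

*Proof of Corollary 1.* Necessity follows from $\Delta_n\ge\sup_xr(x)^n$, as $p$ has no atoms.

For sufficiency, let $\delta=\inf_x(1-r(x))>0$. Translations and dilations act continuously on $L^1$. The law of $g^{-1}(s\odot v+b)$ is therefore continuous in $(s,b)$ for total variation, and the proposals lie in a compact subset of $L^1(\mathbb R^d)$. They are consequently uniformly absolutely continuous with respect to $p$. For small $t$, we get $q(G_t^c|x)\le\delta/2$ for all $x$, and Lemma 2 applies. □

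*Proof of Theorem 1(c).* The hypothesis means that $1-\delta\ge e^{-\kappa}$ and $\Lambda\le\epsilon/\delta$. We divide the space into shells $A_j=\{R_j\le|y|<R_{j+1}\}$. States will meet the acceptance constraint by moving one shell inward, while long inward moves will rarely be accepted.

For $R\ge2$, let $\chi_R$ be a $C^1$ function with values in $[0,1]$ that vanishes on $B_{R-1}$, equals one outside $B_R$, and has $|\nabla\chi_R|\le2$. Both $\|\chi_R\|$ and $\|\nabla\chi_R\|$ tend to zero as $R\to\infty$.

*Step 1: construct the shells.* Start from $R_0=0$, $s_0=0$ and $\varphi_{-1}=0$. Suppose that $R_j$, $s_j<\delta$ and $\varphi_{j-1}$ are given, with $4s_j\|\nabla\varphi_{j-1}\|^2<\epsilon$. First choose $s_{j+1}\in(0,\delta)$ with

$$s_{j+1}+(1-\delta)\,p\{R_j\le|y|<R_j+1\}>\delta. \tag{14}$$

Since $s_{j+1}\Lambda_{R_j}<\epsilon$, there is $\varphi_j\in C_c^1(\{|y|>R_j\})$ with $\|\varphi_j\|=1$ and $4s_{j+1}\|\nabla\varphi_j\|^2<\epsilon$. Put $M_j=1+\max\varphi_j^2$, and define

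$$g_j=c_j+s_j\varphi_{j-1}^2+M_j\chi_{R_{j+1}}^2,\qquad c_j=1-s_j-M_j\|\chi_{R_{j+1}}\|^2.$$

Here $R_{j+1}\ge R_j+2$ is taken so large that $\operatorname{supp}\varphi_j\subset A_j$, $c_j>1-\delta$, and $I(g_j)<\epsilon$. The last requirement can be met by (12). For $j=0$ we also require $c_0\,p(A_0)>\delta$.

Each $g_j$ is bounded, has $\int g_j\,dp=1$, and satisfies $-\log g_j\le-\log c_j<\kappa$.

*Step 2: acceptance.* For $x\in A_{j+1}$ and $y\in A_j$, we have $g_j(x)\ge M_j$, and hence

$$\min\{g_{j+1}(y),g_j(x)\}\ge1-\delta+s_{j+1}\varphi_j(y)^2. \tag{15}$$

By (14), the integral of the right side over $A_j$ against $p$ exceeds $\delta$. For $x,y\in A_0$, we have $\min\{g_0(y),g_0(x)\}\ge c_0$, whose integral over $A_0$ also exceeds $\delta$.

*Step 3: make the ratios vanish at infinity.* Choose radii $R_i'\ge2$, spaced at least one apart, with $\int\chi_{R_i'}\,dp\le2^{-i}$. Then $W=\frac12\sum_{i\ge1}\chi_{R_i'}$ is nonnegative, $C^1$ and $p$-integrable. It satisfies $|\nabla W|\le1$ and tends to infinity with $|y|$. For $\theta_j>0$, let

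$$h_j=g_je^{-\theta_jW}/Z_j,\qquad Z_j=\int g_je^{-\theta_jW}dp\le1.$$

Let $P$ be the Hastings kernel with $q(\cdot|x)=h_jp$ for $x\in A_j$. It satisfies A1, and

$$\mathrm{KL}(p\|h_jp)\le-\log c_j+\theta_j\int W\,dp,\qquad I(h_j)\le\big(\sqrt{I(g_j)}+\theta_j\big)^2/Z_j.$$

Since $Z_j\to1$ as $\theta_j\to0$, both divergence constraints hold for small $\theta_j$.

Replacing $g$ by $h$ multiplies the lower bound (15) by at least $\exp(-\max\{\theta_j,\theta_{j+1}\}\sup_{B_{R_{j+2}}}W)$, and similarly on $A_0$. The inequalities of Step 2 are strict, so they survive if these parameters are small. Each $\theta_j$ is subject to finitely many positive upper bounds. We can therefore choose all of them so that $P$ is feasible.

*Step 4: no uniform convergence.* Each $h_i$ vanishes at infinity. For fixed $j$ and $x\notin B_{R_j}$, (2) gives

$$P(x,B_{R_j})\le\sum_{i<j}h_i(x)\longrightarrow0\qquad(|x|\to\infty).$$

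For bounded measurable $f$, we have $|Pf(x)|\le\sup_{B_{R_j}^c}|f|+P(x,B_{R_j})\sup|f|$. So if $f$ vanishes at infinity, then so does $Pf$. By induction, $P^n(x,B_R)\to0$ as $|x|\to\infty$, for all $n$ and $R$. Hence $\Delta_n\ge p(B_R)$ for every $R$, and $\Delta_n=1$. □

## C RATES FOR MIXTURE TARGETS

Assumption M holds throughout this appendix. We use the isoperimetric inequality of Bakry & Ledoux (1996): if $-\nabla^2\log p_j\succeq mI$ and $p_j(A)=\bar\Phi(s)$, then the $p_j$-weighted perimeter of $A$ is at least $\sqrt{m/2\pi}\,e^{-s^2/2}$.

**Lemma 4 (Isoperimetry of small sets).** *Let $z>0$ and $b=w\bar\Phi(z)$. Every nonnegative $f\in W^{1,1}_{\rm loc}(\mathbb R^d)$ with $p\{f>0\}\le b$ satisfies*

$$\int|\nabla f|\,dp\ge\sqrt m\,z\int f\,dp.$$

*Proof.* If $0<p(A)\le b$, then $p_j(A)=\bar\Phi(s_j)$ with $s_j\ge z$ for every $j$. Mills' inequality states that $(2\pi)^{-1/2}e^{-s^2/2}\ge s\bar\Phi(s)$. The $p_j$-perimeter of $A$ is thus at least $\sqrt m\,z\,p_j(A)$. Summing with weights $w_j$ gives the same inequality for $p$. Apply it to the level sets of $f$ and use the coarea formula. □

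**Lemma 5 (Concentration of a proposal).** *Let $z,b$ be as in Lemma 4. Let $h\in W^{1,1}_{\rm loc}$ be positive, with $\int h\,dp=1$ and $I(h)\le\epsilon$.*

*(i) We have $\int_{\{h>4/b\}}h\,dp\le4\epsilon/(mz^2)$.*

*(ii) If $p(A)>0$ and $h\ge s/p(A)$ almost everywhere on $A$, then*

$$\sqrt s\le\sqrt{p(A)/b}+\frac{\sqrt{\epsilon/m}}{2z}.$$

*Proof.* Put $u=(\sqrt h-b^{-1/2})_+$. Then $p\{u>0\}\le b$ by Markov's inequality, and $2\|\nabla u\|\le\sqrt\epsilon$.

*Step 1: proof of (i).* Lemma 4 applied to $u^2$ gives $\sqrt m\,z\|u\|^2\le\sqrt\epsilon\,\|u\|$. On $\{h>4/b\}$ we have $h\le4u^2$, and (i) follows.

*Step 2: a capacity estimate.* Put $c=\sqrt{s/p(A)}-b^{-1/2}$. If $c\le0$, then (ii) is immediate. Otherwise let $f=\min\{1,u/c\}$, which equals one on $A$. For $\ell\in[0,1]$, define

$$\mu(\ell)=p\{f\ge\ell\}\ge p(A),\qquad\Psi(\ell)=\int_0^\ell\frac{d\ell'}{\mu(\ell')}.$$

The function $\Psi$ is Lipschitz, and $\int\Psi(f)\,dp=1$ by Fubini's theorem. Apply Lemma 4 to $\Psi(f)$. Since $\nabla f=0$ almost everywhere on each level set of $f$, the chain rule and Cauchy–Schwarz give

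$$\sqrt m\,z\le\int_{\{f<1\}}\frac{|\nabla f|}{\mu(f)}\,dp\le\frac{\sqrt\epsilon}{2c}\Big(\int_{\{f<1\}}\mu(f)^{-2}dp\Big)^{1/2}.$$

*Step 3: the remaining integral.* For $v>0$, the definition of $\mu$ gives $p\{\mu(f)\le v\}\le v$. If this event is nonempty, it contains $\{f=1\}$. Hence $p\{f<1,\ \mu(f)\le v\}\le(v-p(A))_+$, and

$$\int_{\{f<1\}}\mu(f)^{-2}dp\le\int_{p(A)}^\infty\frac{2(v-p(A))}{v^3}\,dv=\frac1{p(A)}.$$

Thus $c\sqrt{p(A)}\le\sqrt{\epsilon/m}/(2z)$, which is (ii). □

**Lemma 6 (Leaving small sets).** *Let $P$ be a feasible Hastings kernel, and let $\beta,z,\gamma,a$ be as in Theorem 2. If $p(E)\le a$, then the chain started from $p$ satisfies*

$$\mathbb P_p(X_0,\dots,X_n\in E)\le e^{-n\gamma^2/2}.$$

*Proof. Step 1: average the proposals.* Let $0<p(A)\le a$, and put

$$\bar h(y)=\frac1{p(A)}\int_Ah(x,y)\,p(dx).$$

For each $x$, we have $\int|\nabla_yh(x,y)|\,p(dy)\le\sqrt\epsilon$. By Fubini's theorem, $\bar h\in W^{1,1}_{\rm loc}$ and its gradient is the average of the gradients. Cauchy–Schwarz gives $I(\bar h)\le\epsilon$. Since $h(x,y)\ge k(y,x)$,

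$$\bar h(y)\ge\frac{\delta-P(y,A^c)}{p(A)}\qquad\text{for }y\in A.$$

*Step 2: conductance.* Let $A'=\{y\in A:P(y,A^c)\le\beta\delta/2\}$. If $p(A')>0$, apply Lemma 5(ii) to $\bar h$ and $A'$, with $s=\delta(1-\beta/2)\,p(A')/p(A)$ and with $z/(2(1-\beta))$ in place of $z$. This yields

$$\sqrt s\le\sqrt\gamma+(1-\beta)\sqrt\delta=(1-\beta/2)\sqrt\delta.$$

In all cases, then, $p(A')\le(1-\beta/2)\,p(A)$. Consequently,

$$\int_AP(y,A^c)\,p(dy)\ge\frac{\beta\delta}2\,p(A\setminus A')\ge\gamma\,p(A). \tag{16}$$

*Step 3: Cheeger's argument.* Let $f\ge0$ vanish outside $E$, with $\|f\|=1$. Integrate (16) over the level sets of $f^2$, and use reversibility and Cauchy–Schwarz:

$$\gamma\le\frac12\iint|f(x)^2-f(y)^2|\,p(dx)P(x,dy)\le\sqrt{(1-\langle f,Pf\rangle)(1+\langle f,Pf\rangle)}.$$

The operator $P_E=\mathbb 1_EP\mathbb 1_E$ is self-adjoint and preserves positivity. Its norm is therefore the supremum of $\langle f,Pf\rangle$ over such $f$, which is at most $\sqrt{1-\gamma^2}\le e^{-\gamma^2/2}$. The probability in the statement equals $\langle\mathbb 1_E,P_E^n\mathbb 1_E\rangle$. □

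*Proof of Theorem 2(a).* Lemma 4 applied to $\varphi^2$ shows that $\Lambda_R\ge ms^2$ whenever $s>0$ and $p(B_R^c)\le w\bar\Phi(s)$. Hence $\Lambda=\infty$.

Write $t=t(a)$ and $G=G_t$. By Lemma 3, $p(G^c)\le a\le1/8$.

*Step 1: reach $G$ from any state.* Let $H=4/(w\bar\Phi(\sqrt8\,z))$. By Lemma 5(i) with $\sqrt8\,z$ in place of $z$, the proposal at $x$ gives mass at most $\delta/2$ to $\{h(x,\cdot)>H\}$. So $P(x,\cdot)$ dominates the measure $k(x,y)\mathbb 1\{h(x,y)\le H\}\,p(dy)$, which has mass at least $\delta/2$ and is bounded by $Hp$.

Let $J=\min\{j\ge1:X_j\in G\}$. Lemma 6 and the choice of $N$ give

$$\mathbb P_x(J\le N-2)\ge\delta/2-He^{-(N-3)\gamma^2/2}\ge\delta/4.$$

*Step 2: minorization on $G$.* By (13) and the symmetry of $k$, we have $\int k(y,v)k(v,y')\,p(dv)\ge t^2/2$ for $y,y'\in G$. Thus $P^2(y,\cdot)\ge(t^2/2)\,p_G$ for $y\in G$, where $p_G=p(\cdot\cap G)$.

*Step 3: conclude.* Decomposing according to $J$ gives

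$$P^N(x,\cdot)\ge\frac{t^2}2\sum_{j=1}^{N-2}\mathbb P_x(J=j)\,p_GP^{N-2-j}\ge\frac{\delta t^2}8\,\nu_x,$$

where $\nu_x$ is a convex combination of the measures $p_GP^i$. By invariance, $\nu_x\le p$, and its mass is at least $7/8$. Any two such measures share mass at least $1/2$. Dobrushin's bound gives (8). □

*Proof of Theorem 2(b).* Fix $\beta\in(0,1)$. All limits are taken as $\delta\downarrow0$, with $p,\kappa,\epsilon,\beta$ fixed.

*Step 1: upper bound.* Here $L(a)=1$ and $N=O(\delta^{-3})$. By (8), $T(\delta)\le N\lceil32/(\delta t(a)^2)\rceil$, so $\log T(\delta)\le32\kappa/a+O(\log(1/\delta))$. Since $\log\bar\Phi(s)\sim-s^2/2$ as $s\to\infty$,

$$\limsup\ \delta\log\log T(\delta)\le\frac\epsilon{8m(1-\beta)^2}.$$

*Step 2: two distant half-spaces.* Let $\mathbf n$ be a unit eigenvector of a component covariance with eigenvalue $1/m$. Under $p$, the density $\nu$ of $\mathbf n\cdot y$ is a one-dimensional Gaussian mixture whose largest variance is $1/m$. Components of smaller variance are exponentially negligible in both tails, so

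$$(\log\nu)'(s)=-ms+O(1)\qquad(|s|\to\infty). \tag{17}$$

Define $R_+>0$ by $4\delta(1+\beta)^3m^2R_+^2=\epsilon$. Choose $R_-$ so that the half-spaces $A_\pm=\{\pm\mathbf n\cdot y\ge R_\pm\}$ have the same probability $b$. By (17),

$$b\sim\frac{\nu(\pm R_\pm)}{mR_\pm},\qquad R_-\sim R_+,\qquad\log\frac1b\sim\frac{mR_+^2}2=\frac\epsilon{8m\delta(1+\beta)^3}. \tag{18}$$

Let $\ell_\pm(y)=mR_\pm(\pm\mathbf n\cdot y-R_\pm)$. Again by (17), the density of $\ell_\pm$ under $p$ is $(1+o(1))\,b\,e^{-\ell}$, uniformly on compact sets.

*Step 3: cutoffs.* The function $\xi(\ell)=\min\{e^\ell,1\}$ has $\int\xi'^2e^{-\ell}d\ell=1$. Truncating, shifting and smoothing it gives a smooth $\xi:\mathbb R\to[0,1]$ that vanishes on some $(-\infty,-K]$, equals one near $[0,\infty)$, and has $\int\xi'^2e^{-\ell}d\ell\le1+\beta$. Let $\xi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $[0,\infty)$ and zero outside $\{\xi=1\}$. Put

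$$\varphi_\pm=\xi\circ\ell_\pm,\qquad\omega_\pm=1-\xi_0\circ\ell_\pm,\qquad E_\pm=\{\ell_\pm>-K\}.$$

For small $\delta$, the sets $E_\pm$ are disjoint and $p(E_\pm)\le Cb$, where $C=2e^K$. Moreover,

$$\|\nabla\varphi_\pm\|^2\le(1+\beta+o(1))\,m^2R_+^2\,b,\qquad\|\nabla\omega_\pm\|^2=O(R_+^2b)=o(1).$$

*Step 4: two proposals.* Let $\theta=\exp(-\kappa/(2Cb))$ and

$$h_\pm=\frac1{Z_\pm}\Big(\theta+\omega_\mp^2+\frac{(1+\beta)\delta}b\,\varphi_\pm^2\Big),$$

normalized so that $\int h_\pm\,dp=1$. Then $Z_\pm=1+O(\theta+b+\delta)\to1$, and we may assume $1/2\le Z_\pm\le1+\beta$. The bracket is at least one outside $E_\mp$, and at least $\theta$ everywhere. Together with (12), this gives

$$\mathrm{KL}(p\|h_\pm p)\le\log Z_\pm+Cb\log\frac1\theta=\frac\kappa2+o(1),\qquad I(h_\pm)\le\frac\epsilon{1+\beta}+o(1).$$

Let $P$ be the Hastings kernel that proposes from $h_+p$ at states in $A_+\cup A_-$, and from $h_-p$ elsewhere. For small $\delta$, it satisfies A1 and both divergence constraints.

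*Step 5: acceptance.* Note that $h_\pm\ge\delta/b$ wherever $\varphi_\pm=1$. There are three cases.

- Let $x\in A_+$. For $y\in A_+$, we have $k(x,y)=\min\{h_+(y),h_+(x)\}\ge\delta/b$.
- Let $x\notin A_+$ and $\omega_+(x)<1$. Then $\varphi_+(x)=1$ and $x\notin A_-$. For $y\in A_-$, we have $k(x,y)=\min\{h_-(y),h_+(x)\}\ge\delta/b$.
- Let $\omega_+(x)=1$. For $y\notin E_+\cup E_-$, both $h(x,y)$ and $h(y,x)=h_-(x)$ are at least $1/2$.

Integrating over the stated sets of $y$ gives an acceptance rate of at least $\delta$ in each case, once $\delta$ is small. So $P$ is feasible.

*Step 6: the set $A_+$ is a trap.* Let $x\in A_+$. If $y\in A_-$, then $k(x,y)\le h_+(y)=\theta/Z_+$. If $y\notin A_+\cup A_-$, then $k(x,y)\le h_-(x)=\theta/Z_-$. Hence $P(x,A_+^c)\le2\theta$, and $\Delta_n\ge1-2n\theta-b$.

It follows that $T(\delta)\ge1/(4\theta)$ for small $\delta$. By (18),

$$\liminf\ \delta\log\log T(\delta)\ge\frac\epsilon{8m(1+\beta)^3}.$$

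Letting $\beta\downarrow0$ here and in Step 1 proves (9). □

## D ACCURATE PROPOSALS MIX AT THE ACCEPTANCE RATE

*Proof of Theorem 3.* Write $\bar r=1-\delta$. For every $x$, the positive and negative parts of $h(x,\cdot)-1$ have the same integral against $p$, and it is at most $\sigma/2$.

*Step 1: rejection is rare on average.* By (2),

$$\int r\,dp=\iint\big(h(x,y)-h(y,x)\big)_+\,p(dx)p(dy)\le\iint\big[(h(x,y)-1)_++(1-h(y,x))_+\big]\,p(dx)p(dy)\le\sigma.$$

*Step 2: one step.* Consider the signed measure $P(x,\cdot)-p$. Its positive part consists of the atom $r(x)$ at $x$ and the measure $(k(x,\cdot)-1)_+\,p$, whose mass is at most $\sigma/2$. Its negative part has the same total mass as the positive part and is bounded by $p$. Its variation measure $D_x$ therefore satisfies

$$D_x(\mathbb R^d)\le\sigma+2r(x),\qquad\int r\,dD_x\le\bar r\,r(x)+\bar r\sigma/2+\sigma.$$

*Step 3: a linear recursion.* Fix $x_0$, and let $\mu_n=P^n(x_0,\cdot)-p$, $u_n=|\mu_n|(\mathbb R^d)$ and $v_n=\int r\,d|\mu_n|$. Since $\mu_n$ has total mass zero, $\mu_{n+1}=\int(P(x,\cdot)-p)\,\mu_n(dx)$. Step 2 gives, entrywise,

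$$\begin{pmatrix}u_{n+1}\\v_{n+1}\end{pmatrix}\le\begin{pmatrix}\sigma&2\\(1+\bar r/2)\sigma&\bar r\end{pmatrix}\begin{pmatrix}u_n\\v_n\end{pmatrix},\qquad\begin{pmatrix}u_0\\v_0\end{pmatrix}\le\begin{pmatrix}2\\\bar r+\sigma\end{pmatrix}.$$

The matrix is nonnegative, with trace $\bar r+\sigma$ and determinant $-2\sigma$. By the Cayley–Hamilton theorem, $u_n\le U_n$, where

$$U_0=2,\qquad U_1=2(\bar r+2\sigma),\qquad U_{n+2}=(\bar r+\sigma)U_{n+1}+2\sigma U_n.$$

*Step 4: conclude.* The characteristic roots are $\lambda$ and $-2\sigma/\lambda$. Evaluating the characteristic polynomial at one gives

$$(1-\lambda)(1+2\sigma/\lambda)=\delta-3\sigma>0.$$

Thus $\lambda<1$, and $\lambda^2\ge2\sigma$ yields the inequality in (10). Moreover, $\lambda=\bar r+\sigma+2\sigma/\lambda\ge\bar r+2\sigma$, so $U_1\le2\lambda$. By induction $U_n\le2\lambda^n$, and hence $\|\mu_n\|_{\rm TV}=u_n/2\le\lambda^n$. □
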